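# Viscosity Iterations for Mixed Equilibrium Problems with Smooth Kernels: Strong Convergence for Almost Every Anchor without Nonexpansive Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of a mixed equilibrium problem, formed with a strongly convex kernel $K$, need not be nonexpansive. We ask what the ordinary viscosity iteration does in that case. We keep the usual hypotheses on $K$ (a Lipschitz derivative and a weak semicontinuity condition) and assume also that $K$ is $C^3$, with third derivative bounded on bounded sets. For a solvable problem in a separable Hilbert space, we prove that the iteration with a constant anchor $u$ and vanishing, nonsummable weights converges strongly for every $u$ outside a Gaussian null set. The limit is a stationary point of the *reversed* Bregman distance $D(u,\cdot)$ on the solution set. For general contractions we find the sharp contraction constant below which all orbits are relatively compact. Examples show that exceptional anchors exist even for analytic data, and that the convergence theorem needs both the weak semicontinuity condition and the constancy of the anchor.

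## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. A $\rho$-contraction is a mapping with Lipschitz constant $\rho\in[0,1)$. A mapping $A$ is $\zeta$-inverse strongly monotone, with $\zeta>0$, if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ for all $x,y$.

The generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Its solution set is written $\mathrm{GMEP}(\Theta,\varphi,A)$. As usual, $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, and $\Theta:C\times C\to\mathbf R$ satisfies, for all $x,y,z\in C$,

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

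In 2008, Ceng and Yao [2] approached the case $A=0$ through an auxiliary problem built from a kernel $K:H\to\mathbf R$. The resolvent $S_rx$ is the point $y\in C$ for which

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\quad\forall z\in C.\tag{2}$$

In 2014, Ceng, Chen, Wen, and Pang [3] used this resolvent in the scheme

$$\begin{aligned}u_n&=S_{r_n}(I-r_nA)x_n,\\ y_n&=\beta_nx_n+\gamma_nW_n\Delta_Mu_n+[(1-\beta_n)I-\gamma_nV]W_n\Lambda_Nu_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{aligned}\tag{3}$$

Here $f$ is a contraction, $V$ is strongly positive, and the nonexpansive mappings $W_n,\Delta_M,\Lambda_N$ encode constraints. Their kernel satisfies

- (K1) $K$ is strongly convex with constant $\sigma>0$, and $K'$ is $\nu$-Lipschitz;
- (K2) $x\mapsto\langle y-x,K'(x)\rangle$ is weakly sequentially upper semicontinuous for each $y\in H$.

Their theorem also assumes that $S_r$ is firmly nonexpansive. This is a severe restriction. If $\dim H\ge2$, the resolvents of all problems are nonexpansive only when $K$ is a multiple of $\|\cdot\|^2$ plus an affine function (Proposition 12). So it is natural to ask: *without that assumption, does the viscosity step still select a solution, and which one?* The question concerns the core of (3), namely

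$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}x_n,\qquad\alpha_n\to0,\quad\sum\alpha_n=\infty.\tag{4}$$

Let $\Omega$ be the solution set, and suppose for the moment that $f\equiv u$. For $K=\frac12\|\cdot\|^2$ the limit is $P_\Omega u$, by the theory that began with Halpern [4] and Moudafi [5]; see [6] for equilibrium problems. For other kernels, put

$$D(p,x)=K(p)-K(x)-\langle K'(x),p-x\rangle.\tag{5}$$

Kohsaka and Takahashi [7] and Suantai, Cho, and Cholamjiak [8] obtain convergence to the minimizer of $D(\cdot,u)$ on $\Omega$. Their algorithm is different, however: it averages the gradients $K'(u)$ and $K'(S_{r_n}x_n)$. Ordinary averages fit the right Bregman nonexpansive operators of [9], a class that need not contain $S_r$.

The closest work we know is that of Byrne and Censor [10] and of Bauschke, Combettes, and Noll [11]. When $\Theta=0$ and the parameters are constant, (4) alternately minimizes $\alpha D(u,x)+(1-\alpha)(D(y,x)+r\varphi(y))$. Those papers analyze such minimizations in finite dimensions for jointly convex $D$. Recently, Modrzyk, Bretin, and Maxim [12] combined Hessian-preconditioned steps with right Bregman proximal steps for convex minimization. In our setting there is in general no objective function, $D(u,\cdot)$ need not be convex, and bounded sets need not be relatively compact.

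We show that (4) is governed by the Bregman distance with its arguments reversed. Let

$$Z(u)=\{x\in\Omega:\langle K''(x)(x-u),p-x\rangle\ge0\ \ \forall p\in\Omega\}\tag{6}$$

be the set of stationary points of $D(u,\cdot)$ on $\Omega$. It contains every right Bregman projection of $u$ in the sense of [13]. We replace firm nonexpansiveness by a smoothness condition on the kernel alone:

- (K3) $K$ is of class $C^3$, and $K'''$ is bounded on bounded sets.

Assume (K1)–(K3), $\Omega\ne\emptyset$, and that $r_n$ stays in a compact subset of $(0,\infty)$. If $H$ is separable, then for every anchor $u$ outside a Gaussian null set all orbits converge strongly to points of $Z(u)$. For a general $\rho$-contraction, the orbits are relatively compact when $\rho<2\sqrt{\sigma\nu}/(\sigma+\nu)$, and this bound is sharp.

The reversal comes from the identity

$$\langle\nabla_xD(p,x),u-x\rangle=\langle\nabla_xD(u,x),p-x\rangle.\tag{7}$$

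It reflects a known fact of information geometry: the gradient lines of $D(u,\cdot)$ in the Hessian metric are straight [14]. Our Lyapunov argument follows the pattern of Benaïm, Hofbauer, and Sorin [15], and our treatment of almost every anchor is a nonsmooth relative of the Sard–Smale theorem [16]. The main additional work is to derive norm compactness from (K2), both for the orbit and for the stationarity problem.

The constraints of [3] can be included if they are resolved with the same kernel (Corollary 9). We do not treat the $\beta_n$ and $V$ terms of (3). The latter is degenerate under the hypotheses of [3]: already for $K=\frac12\|\cdot\|^2$, convergence to $x^*\in\Omega$ with $\liminf\gamma_n>0$ forces $Vx^*=x^*$, and hence $x^*=0$.

## 2. Preliminaries

We write $\rightharpoonup$ for weak and $\to$ for strong convergence. Conditions (K1) and (K3) are in force unless stated otherwise. Then $\sigma I\le K''(x)\le\nu I$ and

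$$\frac\sigma2\|p-x\|^2\le D(p,x)\le\frac\nu2\|p-x\|^2,\qquad\nabla_xD(p,x)=K''(x)(x-p),\tag{8}$$

$$D(p,x)-D(p,y)-D(y,x)=\langle K'(x)-K'(y),y-p\rangle.\tag{9}$$

Condition (K2) holds whenever $K'$ is weakly sequentially continuous, because $K'$ is monotone. So it is automatic in finite dimensions. On $\ell^2$, all three conditions hold for $K(x)=\sum k(x_i)$ if $k\in C^3$, $k(0)=k'(0)=0$, and $\sigma\le k''\le\nu$.

A Borel subset of a separable Hilbert space is *Gaussian null* if every nondegenerate Gaussian measure vanishes on it [17]. In finite dimensions this means Lebesgue null.

Only two properties of the resolvent will be used.

**Definition 1.** Let $\Omega\subset H$ be nonempty, closed, and convex. A pair of sequences $\{x_n\},\{y_n\}$ is *admissible* for $\Omega$ if

- (A1) for some $c>0$, we have $D(p,y_n)\le D(p,x_n)-c\|x_n-y_n\|^2$ for all $p\in\Omega$ and all $n$;
- (A2) $x_{n_j}\rightharpoonup w$ and $x_{n_j}-y_{n_j}\to0$ along a subsequence imply $w\in\Omega$.

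**Lemma 2** (see [18]). *If $F:C\times C\to\mathbf R$ satisfies (H1)–(H4), then the operator given by $R_Fx=\{\xi:F(x,y)\ge\langle\xi,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and by $R_Fx=\emptyset$ otherwise, is maximal monotone.*

For $i=0,\dots,N$, let $R_i$ be maximal monotone and let $B_i:H\to H$ be $\zeta_i$-inverse strongly monotone. For $r>0$ the operator $K'+rR_i$ is maximal monotone and strongly monotone, so

$$G_{i,r}=(K'+rR_i)^{-1}(K'-rB_i)\tag{10}$$

is a single-valued mapping on $H$. The next lemma rests on the standard Bregman forward-backward estimate; compare [19].

**Lemma 3.** *Suppose that $\Omega=\bigcap_i(R_i+B_i)^{-1}0\ne\emptyset$ and that each sequence $\{r_{i,n}\}_n$ lies in a compact subset of $(0,2\sigma\zeta_i)$. Then, for any $\{x_n\}$, the sequences $x_n$ and $y_n=G_{N,r_{N,n}}\cdots G_{0,r_{0,n}}x_n$ are admissible for $\Omega$.*

*Proof.* Each $R_i+B_i$ is maximal monotone, so $\Omega$ is closed and convex. Let $p\in\Omega$ and $y=G_{i,r}x$. Monotonicity of $R_i$ gives

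$$\langle K'(x)-K'(y),y-p\rangle\ge r\langle B_ix-B_ip,y-p\rangle\ge r\zeta_i\|B_ix-B_ip\|^2-r\|B_ix-B_ip\|\,\|x-y\|.$$

The right side is at least $-r\|x-y\|^2/(4\zeta_i)$. Let $x_n=v_n^0,v_n^1,\dots,v_n^{N+1}=y_n$ be the successive points of the composition. By (8) and (9), for some $c_0>0$,

$$D(p,x_n)-D(p,y_n)\ge c_0\sum_i\|v_n^{i+1}-v_n^i\|^2.\tag{11}$$

This implies (A1). Along a subsequence as in (A2), the left side of (11) tends to zero. Hence $v_n^{i+1}\rightharpoonup w$ and

$$(R_i+B_i)v_n^{i+1}\ni r_{i,n}^{-1}\big(K'(v_n^i)-K'(v_n^{i+1})\big)+B_iv_n^{i+1}-B_iv_n^i\to0.$$

Maximal monotonicity gives $w\in\Omega$. ∎

The next lemma contains everything we use from (K2). The arguments for (b) and (c) are classical in the theory of potential operators [20].

**Lemma 4.** *Assume (K2). Let $x_n\rightharpoonup x$ and $p,v\in H$. Then:*

(a) *$K'(x_n)\rightharpoonup K'(x)$, and*

$$D(p,x_n)-D(x,x_n)\to D(p,x);\tag{12}$$

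(b) *$K''(x_n)v\to K''(x)v$ strongly;*

(c) *the derivative of $z\mapsto K''(z)v$ at any point is a compact operator.*

*Proof.* (a) Along a subsequence, let $K'(x_n)\rightharpoonup\xi$ and $\langle x_n,K'(x_n)\rangle\to a$. By (K2), $\langle y,\xi\rangle-a\le\langle y-x,K'(x)\rangle$ for every $y\in H$. This forces $\xi=K'(x)$. Now (12) follows from (9).

(b) The function $\psi=\langle K'(\cdot),v\rangle$ is weakly sequentially continuous, and its gradient $K''(\cdot)v$ is Lipschitz on bounded sets. Put $w_n=K''(x_n)v-K''(x)v$. It suffices to treat subsequences along which $w_n$ converges weakly. For $0<t<1$, uniformly in $n$,

$$[\psi(x_n+tw_n)-\psi(x+tw_n)]-[\psi(x_n)-\psi(x)]=t\|w_n\|^2+O(t^2).$$

Both brackets tend to zero. Thus $\limsup\|w_n\|^2=O(t)$, and $w_n\to0$.

(c) Let $T$ be the derivative at $z$, and let $h_n\rightharpoonup0$. Then $tTh_n=K''(z+th_n)v-K''(z)v+o(t)$ uniformly in $n$. Letting $n\to\infty$, using (b), and then letting $t\downarrow0$ gives $Th_n\to0$. ∎

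For a $\rho$-contraction $f$, set

$$\rho_*=\frac{2\sqrt{\sigma\nu}}{\sigma+\nu},\qquad\mu=\sigma\Big(1-\frac\rho{\rho_*}\Big).$$

**Lemma 5.** *If $\rho<\rho_*$ and $Q$ is self-adjoint with $\sigma I\le Q\le\nu I$, then for all $x,p\in H$,*

$$\langle Q(f(x)-x),x-p\rangle\le-\mu\|x-p\|^2+\langle Q(f(p)-p),x-p\rangle.\tag{13}$$

*Proof.* From $(Q-\sigma I)(\nu I-Q)\ge0$ we get Kantorovich's inequality in the form

$$(\sigma+\nu)\langle Qh,h\rangle\ge\|Qh\|^2+\sigma\nu\|h\|^2\ge2\sqrt{\sigma\nu}\,\|Qh\|\,\|h\|.$$

For $h=x-p$ it yields $\langle Qh,f(x)-f(p)\rangle\le(\rho/\rho_*)\langle Qh,h\rangle$, and (13) follows. ∎

**Lemma 6.** *Assume (K2), and let $\Omega$ be nonempty, closed, and convex. If $u_j\to u$ and $x_j\in Z(u_j)$, then a subsequence of $\{x_j\}$ converges strongly to a point of $Z(u)$.*

*Proof.* By (6), $\sigma\|x_j-p\|^2\le\langle K''(x_j)(u_j-p),x_j-p\rangle$ for every $p\in\Omega$. So $\{x_j\}$ is bounded. Take for $p$ the weak limit of a subsequence. Along that subsequence the right side tends to zero by Lemma 4(b), so $x_j\to p$. Passing to the limit in (6) gives $p\in Z(u)$. ∎

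The last lemma follows from Lipschitz extension and the area formula.

**Lemma 7** (see [21, Chapter 3]). *If $Y\subset\mathbf R^m$ is bounded and $\psi:Y\to\mathbf R^m$ is Lipschitz, then $\psi^{-1}(y)$ is finite for Lebesgue almost every $y$.*

## 3. Main Results

We first prove the theorem for admissible sequences. We then apply it to (1) and examine its hypotheses.

**Theorem 8.** *Let $K$ satisfy (K1) and (K3), and let $\Omega\subset H$ be nonempty, closed, and convex. Let $f:H\to H$ be a $\rho$-contraction with $\rho<\rho_*$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $\{x_n\},\{y_n\}$ are admissible for $\Omega$ and*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\tag{14}$$

(a) *The sequence $\{x_n\}$ is bounded. If $x_n\to x^*$, then*

$$x^*\in\Omega,\qquad\langle K''(x^*)(I-f)x^*,x^*-p\rangle\le0,\quad\forall p\in\Omega.\tag{15}$$

(b) *If $K''$ is $L$-Lipschitz and some solution $x^*$ of (15) satisfies $L\|f(x^*)-x^*\|<\mu$, then $x_n\to x^*$.*

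*If (K2) also holds, then:*

(c) *The sequence $\{x_n\}$ is relatively norm compact, and its cluster points form a connected subset of $\Omega$.*

(d) *If $f\equiv u$ and $Z(u)$ is at most countable, then $\{x_n\}$ converges strongly to a point of $Z(u)$.*

(e) *If $H$ is separable, then $E=\{u:Z(u)\text{ is infinite}\}$ is Gaussian null.*

The exceptional set $E$ depends only on $K$ and $\Omega$. In particular, it does not depend on the starting point or on the weights.

*Proof.* Put $d_n=\|x_n-y_n\|$, $t_n=\sum_{k<n}\alpha_k$, and

$$\Psi_p(x)=\langle K''(x)(f(x)-x),x-p\rangle,\qquad\Phi_p(x)=\langle K''(x)(f(p)-p),x-p\rangle.$$

The argument has six steps.

*Step 1. Boundedness and the basic inequality.* Fix $p\in\Omega$ and let $a_n=1+\|x_n-p\|$. By (A1) and (8), both $d_n$ and $\|f(x_n)-y_n\|$ are $O(a_n)$. The mean value theorem gives $z_n\in[y_n,x_{n+1}]$ with

$$D(p,x_{n+1})-D(p,y_n)=\alpha_n\langle K''(z_n)(f(x_n)-y_n),z_n-p\rangle.$$

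We have $\|z_n-x_n\|=O(d_n+\alpha_na_n)$. Replacing $f(x_n)-y_n$ by $f(x_n)-x_n$, and $z_n-p$ by $x_n-p$, therefore changes the right side by $O(\alpha_na_nd_n+\alpha_n^2a_n^2)$. By (A1) and Young's inequality,

$$D(p,x_{n+1})\le D(p,x_n)-\frac{3c}4d_n^2+\alpha_n\langle K''(z_n)(f(x_n)-x_n),x_n-p\rangle+O(\alpha_n^2a_n^2).\tag{16}$$

By (13), the inner product is at most $-\mu\|x_n-p\|^2+O(a_n)$. Since $\alpha_n\to0$, there is a constant $M_0$ such that, for large $n$,

$$D(p,x_{n+1})\le(1-\mu\alpha_n/\nu)D(p,x_n)+M_0\alpha_n.$$

Hence $\{x_n\}$ is bounded.

Let $\mathcal B$ be any closed ball containing $\{x_n\}$. The estimates leading to (16) are uniform for $p\in\Omega\cap\mathcal B$. By (K3), replacing $K''(z_n)$ by $K''(x_n)$ costs $O(\alpha_nd_n+\alpha_n^2)$. So there is $M=M(\mathcal B)$ such that, for all $p\in\Omega\cap\mathcal B$ and $m\le n$,

$$D(p,x_{n+1})\le D(p,x_n)-\frac c2d_n^2+\alpha_n\Psi_p(x_n)+M\alpha_n^2,\tag{17}$$

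$$D(p,x_n)+\frac c2\sum_{k=m}^{n-1}d_k^2\le D(p,x_m)+M(t_n-t_m).\tag{18}$$

Also, by (13),

$$\Psi_p(x)\le-\mu\|x-p\|^2+\Phi_p(x).\tag{19}$$

*Step 2. Proof of (a) and (b).* Call a sequence of indices $n_j\to\infty$ *regular* if $d_{n_j}\to0$. By (A2), weak cluster points along regular sequences belong to $\Omega$.

For large $t$ there are indices $m(t)$ such that

$$t_{m(t)}\le t,\qquad t-t_{m(t)}\to0,\qquad d_{m(t)}\to0\quad(t\to\infty).$$

Indeed, let $n$ be the largest index with $t_n\le t$. Choose integers $l=l(t)\le n/2$ tending to infinity so slowly that $l\sup_{k\ge n/2}\alpha_k\to0$. By (18), the sums $\sum_{n-l\le k<n}d_k^2$ are bounded. Let $m(t)$ minimize $d_k$ in this range.

If $x_n\to x^*$, it follows that $x^*\in\Omega$. If $\Psi_p(x^*)<0$ for some $p\in\Omega$, then (17), with $\mathcal B$ containing $p$, gives $D(p,x_n)\to-\infty$. This is impossible, and (a) is proved.

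Under the hypotheses of (b), put $\mu'=\mu-L\|f(x^*)-x^*\|>0$ and

$$\ell(x)=\langle K''(x^*)(f(x^*)-x^*),x-x^*\rangle.$$

Then $\ell\le0$ on $\Omega$, and (19) gives $\Psi_{x^*}(x)\le-\mu'\|x-x^*\|^2+\ell(x)$. Take $\mathcal B$ to contain $x^*$. For every $\varepsilon>0$ and all large $n$,

$$\alpha_n\ell(x_n)+M\alpha_n^2-\frac c2d_n^2\le\varepsilon\alpha_n.$$

Otherwise the violating indices would satisfy $d_n^2=O(\alpha_n)$ and so be regular. They would then produce a weak cluster point $w\in\Omega$ with $\ell(w)\ge\varepsilon$. Thus, for large $n$,

$$D(x^*,x_{n+1})\le(1-2\mu'\alpha_n/\nu)D(x^*,x_n)+\varepsilon\alpha_n.$$

Therefore $\limsup D(x^*,x_n)\le\varepsilon\nu/(2\mu')$, which proves (b).

*Step 3. Proof of (c).* From now on assume (K2). We measure the possible loss of compactness by

$$\delta=\sup\Big\{\limsup_jD(w,x_{n_j}):\ \{n_j\}\text{ regular},\ x_{n_j}\rightharpoonup w\Big\}<\infty,$$

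and we show that $\delta=0$.

Fix $h\in(0,1)$. Choose a regular sequence with $x_{n_j}\rightharpoonup w$ and $\lim D(w,x_{n_j})\ge\delta-h^2$. Put $m_j=m(t_{n_j}-h)$, so that $t_{n_j}-t_{m_j}\to h$. Passing to a subsequence, we have $x_{m_j}\rightharpoonup p\in\Omega\cap\mathcal B$ and $\limsup D(p,x_{m_j})\le\delta$.

Suppose that, along a further subsequence, $k_j\in[m_j,n_j]$ is regular and $x_{k_j}\rightharpoonup q$. Then $q\in\Omega\cap\mathcal B$, and (12) gives $\lim D(q,x_{n_j})\ge\delta-h^2$. Applying (18) on $[k_j,n_j]$ and on $[m_j,k_j]$, we obtain

$$\liminf D(q,x_{k_j})\ge\delta-h^2-Mh,\qquad\limsup D(p,x_{k_j})\le\delta+Mh.$$

By (12) again, $D(p,q)\le h^2+2Mh$. Lemma 4(b) shows that $\Phi_p$ is weakly sequentially continuous. Hence

$$\lim\Phi_p(x_{k_j})=\Phi_p(q)\le\nu\|f(p)-p\|\,\|q-p\|<M_1\sqrt h,\tag{20}$$

where $M_1$ does not depend on $h$, $p$, or $q$.

It follows that, for all large $j$ and every $k\in[m_j,n_j]$,

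$$\alpha_k\Phi_p(x_k)+M\alpha_k^2-\frac c2d_k^2\le M_1\sqrt h\,\alpha_k.$$

Indeed, a sequence of violating indices would be regular, and a weakly convergent subsequence would contradict (20). With $\theta=2\mu/\nu$, (17) and (19) now give

$$D(p,x_{k+1})\le(1-\theta\alpha_k)D(p,x_k)+M_1\sqrt h\,\alpha_k,\qquad m_j\le k<n_j.$$

Iterate, let $j\to\infty$, and use (12) once more:

$$\delta-h^2\le\lim D(p,x_{n_j})\le e^{-\theta h}\delta+M_1h^{3/2}.$$

Thus $(1-e^{-\theta h})\delta\le h^2+M_1h^{3/2}$. Dividing by $h$ and letting $h\downarrow0$ gives $\delta=0$.

Now let $n_j\to\infty$ be arbitrary and put $m_j=m(t_{n_j})$. Since $\delta=0$, a subsequence of $\{x_{m_j}\}$ converges strongly to some $p\in\Omega$. Along it, (18) gives $x_{n_j}\to p$, and (A1) gives $y_{n_j}\to p$. So $\{x_n\}$ is relatively compact, its cluster set $\omega$ lies in $\Omega$, and $d_n\to0$. Consequently $x_{n+1}-x_n\to0$, and the compact set $\omega$ is connected.

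*Step 4. Limit curves decrease the reversed distance.* Let $f\equiv u$ and $g=D(u,\cdot)$. Identity (7) reads $\Psi_p(x)=\langle g'(x),p-x\rangle$. Let $X$ be the piecewise affine curve with $X(t_n)=x_n$.

In (18), take for $p$ a point of $\omega$ nearest to $x_m$. This gives

$$\|x_n-x_m\|\le M_2\big(\operatorname{dist}(x_m,\omega)+\sqrt{t_n-t_m}\big),\qquad m\le n.$$

Hence, for any $\tau_j\to\infty$, the curves $X(\tau_j+\cdot)$ are equicontinuous on $[0,1]$. Their values lie in a compact set. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $\xi:[0,1]\to\omega$, which we call a *limit curve*. Summing (17) and passing to the limit yields

$$D(p,\xi(t))\le D(p,\xi(s))+\int_s^t\langle g'(\xi(\tau)),p-\xi(\tau)\rangle\,d\tau\tag{21}$$

for all $p\in\Omega$ and $0\le s<t\le1$. The choice $p=\xi(s)$ gives

$$\frac\sigma2\|\xi(t)-\xi(s)\|^2\le\int_s^t\langle g'(\xi(\tau)),\xi(s)-\xi(\tau)\rangle\,d\tau.\tag{22}$$

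If $J=\max_{s\le\tau\le t}\|\xi(\tau)-\xi(s)\|$, then (22) implies $\frac\sigma2J^2\le J(t-s)\max_\omega\|g'\|$. Thus $\xi$ is Lipschitz and so differentiable almost everywhere. At a point $s$ of differentiability, divide (22) by $(t-s)^2/2$ and let $t\downarrow s$. We obtain

$$(g\circ\xi)'(s)\le-\sigma\|\xi'(s)\|^2.$$

So $g\circ\xi$ is nonincreasing. If $g(\xi(1))\ge g(\xi(0))$, then $\xi$ is constant, and by (21) its value belongs to $Z(u)$.

*Step 5. Proof of (d).* Suppose that $g(x_n)$ does not converge. Since $Z(u)$ is at most countable, we can choose $\lambda\notin g(Z(u))$ strictly between $\liminf g(x_n)$ and $\limsup g(x_n)$. For all large $\tau$,

$$g(X(\tau))\le\lambda\ \Longrightarrow\ g(X(\tau+1))\le\lambda.$$

Otherwise some limit curve would satisfy $g(\xi(0))\le\lambda\le g(\xi(1))$, and Step 4 would give $\lambda\in g(Z(u))$.

Hence there is $\tau_0$ with $g(X(\tau_0+k))\le\lambda$ for all integers $k\ge0$. Choose intervals $[\tau_0+k_j,\tau_0+k_j+1]$ that contain times $t_{n_j}\to\infty$ with $g(x_{n_j})\to\limsup g(x_n)$. They produce a limit curve with $g(\xi(0))\le\lambda<\max g\circ\xi$, contrary to Step 4.

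Thus $g(x_n)$ converges, and $g$ is constant on $\omega$. Every point of $\omega$ is the initial point of a limit curve, so Step 4 gives $\omega\subset Z(u)$. Being connected and at most countable, $\omega$ is a single point.

*Step 6. Proof of (e).* Let $\Gamma=\{(u,x):x\in Z(u)\}$. For a closed set $\mathcal N\subset H\times H$, let $E_{\mathcal N}$ be the set of $u$ such that $(u,x)\in\Gamma\cap\mathcal N$ for infinitely many $x$. By Lemma 6, the set of $u$ having $k$ such points at mutual distances at least $1/l$ is closed. Taking the union over $l$ and then the intersection over $k$ shows that $E_{\mathcal N}$ is Borel. In particular, $E$ is Borel.

Fix a nondegenerate Gaussian measure $\gamma$. In an orthonormal eigenbasis of its covariance, the coordinates are independent nondegenerate normal variables. Let $P_m$ be the orthogonal projection onto the span of the first $m$ basis vectors, with $P_m=I$ if $m\ge\dim H$. We claim that each $(u_0,x_0)\in\Gamma$ has a closed neighborhood $\mathcal N$ with $\gamma(E_{\mathcal N})=0$.

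The mapping $\mathcal G(u,x)=K''(x)(x-u)$ is $C^1$. At $(u_0,x_0)$, its partial derivatives in $u$ and $x$ are $-Q$ and $Q+T$, where $Q=K''(x_0)$ and $T$ is compact by Lemma 4(c). For some $m$,

$$\langle(Q+T)h,h\rangle+m\|P_mQh\|^2\ge\frac\sigma2\|h\|^2,\quad\forall h\in H.\tag{23}$$

If not, there are unit vectors $h_m$ with $\langle Th_m,h_m\rangle+m\|P_mQh_m\|^2<-\sigma/2$. Then $P_mQh_m\to0$, so $Qh_m\rightharpoonup0$ and $h_m\rightharpoonup0$. Hence $Th_m\to0$, a contradiction.

Fix such an $m$, and write $P=P_m$ and $\varepsilon=\sigma/(4+4m\nu)$. Let $\mathcal N$ be a product of small closed balls about $u_0$ and $x_0$. Take two points of $\Gamma\cap\mathcal N$, and denote differences between them by $\Delta$. Adding their inequalities (6) gives $\langle\Delta\mathcal G,\Delta x\rangle\le0$. Since $\mathcal G$ is $C^1$, for sufficiently small $\mathcal N$ it follows that

$$\langle(Q+T)\Delta x,\Delta x\rangle\le\langle\Delta u,Q\Delta x\rangle+\varepsilon(\|\Delta u\|+\|\Delta x\|)\|\Delta x\|.$$

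Now restrict to a slice $\Gamma_b=\{(u,x)\in\Gamma\cap\mathcal N:(I-P)u=b\}$, and introduce on it the coordinate $\eta=P(u+mQx)$. On the slice, $\Delta u=\Delta\eta-mPQ\Delta x$. Substituting this and using (23), we find

$$\frac\sigma2\|\Delta x\|^2\le(\nu+\varepsilon)\|\Delta\eta\|\,\|\Delta x\|+\frac\sigma4\|\Delta x\|^2.$$

Thus $\|\Delta x\|$ and $\|\Delta u\|$ are bounded by a constant multiple of $\|\Delta\eta\|$. So $\eta$ maps $\Gamma_b$ bijectively onto a bounded subset of the finite-dimensional space $PH$, and $\eta\mapsto Pu$ is a Lipschitz mapping of that subset into $PH$. By Lemma 7, the set $\{v\in PH:b+v\in E_{\mathcal N}\}$ is Lebesgue null. Fubini's theorem gives $\gamma(E_{\mathcal N})=0$, as claimed.

By separability, the interiors of countably many such neighborhoods cover $\Gamma$. If $u\in E$, then $Z(u)$ has an accumulation point $x\in Z(u)$ by Lemma 6. So $u\in E_{\mathcal N}$ whenever the interior of $\mathcal N$ contains $(u,x)$. Therefore $\gamma(E)=0$. ∎

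**Corollary 9.** *Let $H$ be separable and let $K$ satisfy (K1)–(K3). Let $\Theta$ satisfy (H1)–(H4), let $\varphi$ be convex and lower semicontinuous, and let $A:H\to H$ be $\zeta_0$-inverse strongly monotone. For $1\le i\le N$, let $R_i$ be maximal monotone and let $B_i:H\to H$ be $\zeta_i$-inverse strongly monotone. Assume that*

$$\Omega=\mathrm{GMEP}(\Theta,\varphi,A)\cap\bigcap_{i=1}^N(R_i+B_i)^{-1}0\ne\emptyset.$$

*Then there is a Gaussian null set $E$ with the following property. Let $u\notin E$ and $x_1\in H$, let $\{\alpha_n\}$ be as in Theorem 8, and let each $\{r_{i,n}\}_n$ lie in a compact subset of $(0,2\sigma\zeta_i)$. Define $u_n\in C$ and $x_{n+1}$ by*

$$\begin{gathered}\Theta(u_n,z)+\varphi(z)-\varphi(u_n)+\Big\langle Ax_n+\frac{K'(u_n)-K'(x_n)}{r_{0,n}},z-u_n\Big\rangle\ge0,\quad\forall z\in C,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)G_{N,r_{N,n}}\cdots G_{1,r_{1,n}}u_n.\end{gathered}\tag{24}$$

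*Then $\{x_n\}$ converges strongly to one of the finitely many points of $Z(u)$.*

*Proof.* The bifunction $F(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)$ satisfies (H1)–(H4). Put $R_0=R_F$, as in Lemma 2, and $B_0=A$. Then $(R_0+B_0)^{-1}0=\mathrm{GMEP}(\Theta,\varphi,A)$ and $u_n=G_{0,r_{0,n}}x_n$. Apply Lemma 3 and Theorem 8(d), (e). ∎

For $A=0$ and $N=0$, (24) is (4) with $f\equiv u$. All three kinds of constraints in [3] fit the corollary. A variational inequality corresponds to $R_i=N_C$, the normal cone. The common fixed points of the family in [3] correspond to $R_i=0$ and $B_i=I-W$, where $W$ is the limit of the $W$-mappings [3, Lemmas 8 and 9]. A mapping $B_i$ given only on $C$ extends to $H$ by Kirszbraun's theorem applied to $I-2\zeta_iB_i$.

For anchors near $\Omega$ there are no exceptions, and the limit is the right Bregman projection.

**Corollary 10.** *In Theorem 8, let $f\equiv u$ and let $K''$ be $L$-Lipschitz. Suppose that $L\operatorname{dist}(u,\Omega)<\sigma\sqrt{\sigma/\nu}$. Then $D(u,\cdot)$ has a unique minimizer on $\Omega$, and $\{x_n\}$ converges strongly to it. Condition (K2) is not needed.*

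*Proof.* Put $g=D(u,\cdot)$ and $R=\sqrt{\nu/\sigma}\operatorname{dist}(u,\Omega)$. By (8), $g(x)>g(P_\Omega u)$ whenever $\|x-u\|>R$. On the ball $\|x-u\|\le R$ we have $g''\ge(\sigma-LR)I$, and $\sigma-LR>0$. So there is a unique minimizer $x^*$. It solves (15), and $L\|u-x^*\|\le LR<\sigma=\mu$. Apply Theorem 8(b). ∎

The theorem also applies to the entropy, by localization. For vectors with positive entries write $\mathrm{KL}(p,x)=\sum_k(p_k\log(p_k/x_k)-p_k+x_k)$.

**Corollary 11.** *Let $C_1,\dots,C_N$ be affine subspaces of $\mathbf R^d$ with a common positive vector, and let $\Pi_ix$ minimize $\mathrm{KL}(\cdot,x)$ over the positive vectors of $C_i$. Let $u$ and $x_1$ be positive, and let $\{\alpha_n\}$ be as in Theorem 8. Then the iteration*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Pi_N\cdots\Pi_1x_n$$

*converges to the unique minimizer $x^*$ of $\mathrm{KL}(u,\cdot)$ over the positive vectors of $\bigcap C_i$.*

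*Proof.* The projections $\Pi_i$ are well defined, and $\log\Pi_ix-\log x$ is orthogonal to $C_i-C_i$. So $\mathrm{KL}(p,x)=\mathrm{KL}(p,\Pi_ix)+\mathrm{KL}(\Pi_ix,x)$ for positive $p\in C_i$; compare [22].

For positive $p$, the function $\mathrm{KL}(p,\cdot)$ is strictly convex and has compact sublevel sets in the open orthant. Hence $x^*$ exists and is unique. Moreover, $u$, $x^*$, all iterates, and all intermediate projections lie in one sublevel set of $\mathrm{KL}(x^*,\cdot)$. They therefore lie in $J^d$ for a compact interval $J\subset(0,\infty)$.

Extend $t\log t-t$ from $J$ to a function $k\in C^3(\mathbf R)$ whose second derivative lies between positive constants. Put $K(x)=\sum k(x_i)$ and $\Omega=J^d\cap\bigcap C_i$. Then $D=\mathrm{KL}$ on $J^d\times J^d$. The identity above gives (11), and hence (A1) and (A2). By convexity, $Z(u)=\{x^*\}$. Apply Theorem 8(d). ∎

For example, iterative proportional fitting of a positive table $u$ to prescribed margins converges to the minimizer of $\mathrm{KL}(\cdot,u)$ [22]. Mixing in a fraction $1/(n+1)$ of $u$ after the $n$th sweep changes the limit to the maximum likelihood table with those margins.

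The next proposition justifies the claim about nonexpansiveness made in the introduction. It also shows why the constraints in (24) are resolved with the kernel.

**Proposition 12.** *Let $\dim H\ge2$, and let $K$ satisfy only (K1). Suppose that $K'$ is not of the form $\lambda I+b_0$. Then, for $\Theta=\varphi=0$, there are intersecting segments $C,C_1$ such that $S_r$ is not nonexpansive. Moreover, for every $u$ there is a starting point from which the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_1}S_rx_n$ converges to a point outside $C$, provided that $\alpha_n\to0$ and $\sup\alpha_n$ is small.*

*Proof.* Suppose that $K'(a)-K'(b)=\lambda_{ab}(a-b)$ for all $a\ne b$. Summing around a nondegenerate triangle shows that its three multipliers agree. Then all the multipliers agree, which is excluded. So there are $a,b$ for which $K'(a)-K'(b)$ and $a-b$ are linearly independent. Choose $p$ with

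$$\langle K'(a)-K'(b),p-b\rangle<0,\qquad\langle b-a,p-a\rangle<0,$$

and put $C=[b,p]$ and $C_1=[a,p]$.

By (2), $S_rx=b$ for all $x$ near $a$. In particular $a\notin C$. The second inequality gives $P_{C_1}b=a$ and $\|S_ra-S_rp\|=\|b-p\|>\|a-p\|$. For $x_1=a$ and small weights, $x_{n+1}=\alpha_nu+(1-\alpha_n)a\to a$. ∎

In the following examples, $\varphi=0$, $A=0$, and $\{x_n\}$ is generated by (4) with $r_n=1$.

**Example 13** (the constant $\rho_*$ is sharp). Let $\sigma<\nu$, $Q=\operatorname{diag}(\sigma,\nu)$, and $K(x)=\frac12\langle Qx,x\rangle$ on $\mathbf R^2$. The unit vector $h=(\sqrt\nu,\sqrt\sigma)/\sqrt{\sigma+\nu}$ satisfies $\langle Qh,h\rangle=\rho_*\|Qh\|$. Take $\Theta=0$, $C=\mathbf Rh$, and the $\rho_*$-contraction

$$f(x)=h+\rho_*\langle x,h\rangle\,Qh/\|Qh\|.$$

Then $S_1x_n=s_nh$ with $s_n=\langle Qh,x_n\rangle/\langle Qh,h\rangle$, and $s_{n+1}-s_n=\alpha_n(1+\langle x_n,h\rangle-s_n)$. If $\{x_n\}$ were bounded, then $\operatorname{dist}(x_n,C)\to0$, so $\langle x_n,h\rangle-s_n\to0$ and $s_n\to\infty$. Hence every orbit is unbounded.

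The remaining examples use one family of kernels. Let $H=Y\times\mathbf R$, where $Y$ is a real Hilbert space, and let $Q_0$ be self-adjoint on $Y$ with $I\le Q_0\le2I$. Put

$$K(z,s)=\tfrac12\langle Q_0z,z\rangle+\tfrac12s^2-\chi(z)\sin s,\qquad\chi(z)=\tfrac14e^{-\|z\|^2/2}.\tag{25}$$

The Hessian of the last term has norm at most $1/2$, so (K1) and (K3) hold. We have

$$K'(z,s)=\big(Q_0z+\chi(z)(\sin s)z,\ s-\chi(z)\cos s\big).$$

**Example 14** (exceptional anchors exist for analytic data in $\mathbf R^3$). Let $Y=\mathbf C$, $Q_0=I$, and $C=\{|z|\le1\}\times\mathbf R$. Put $\Theta(x,y)=\langle Bx,y-x\rangle$, where $B(z,s)=((1+i)s^2z,2s)$. On $C$,

$$\langle B'(z,s)(h,k),(h,k)\rangle\ge(|s||h|-\sqrt2|k|)^2\ge0.$$

So (H1)–(H4) hold, and $\Omega=\{|z|\le1\}\times\{0\}$. Take $f\equiv(0,U)$ with $U>4$, $\alpha_n=(n+1)^{-1/2}$, and any $x_1$ with nonzero first coordinate. We show that $\{x_n\}$ does not converge.

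Write $K'(x)=(b(x)z,\kappa(x))$ for $x=(z,s)$, where $b(x)=1+\chi(z)\sin s$. Let $z_n$ be the first coordinate of $x_n$, and let $y_n=S_1x_n=(w_n,s_n)$. Then

$$\begin{gathered}b(x_n)z_n=\big(b(y_n)+\lambda_n+(1+i)s_n^2\big)w_n,\\ \kappa(x_n)-\kappa(y_n)=2s_n,\qquad z_{n+1}=(1-\alpha_n)w_n,\end{gathered}\tag{26}$$

where $\lambda_n\ge0$, and $\lambda_n=0$ if $|w_n|<1$. In particular, no $z_n$ vanishes.

Suppose that $x_n\to x^*$. Then $x^*=(z^*,0)\in\Omega$ and $y_n\to x^*$, and

$$\kappa(x_{n+1})-\kappa(y_n)=\alpha_n\big(U-\chi(z^*)|z^*|^2+o(1)\big).$$

Summing and using (26), we see that $N^{-1/2}\sum_{n\le N}s_n$ has a positive limit. For a square-summable sequence that limit would be zero. Therefore $\sum s_n^2=\infty$.

If $z^*\ne0$, then (26) gives $\lambda_n\to0$ and $\arg(z_n/z_{n+1})=(1+o(1))s_n^2$. The sum of these angles diverges, which contradicts $z_n\to z^*$.

If $z^*=0$, then $\lambda_n=0$ for large $n$, and (26) gives

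$$\log\frac{b(x_{n+1})|z_{n+1}|}{b(x_n)|z_n|}=\alpha_n\Big(\frac U4-1+o(1)\Big)+O(s_n^2).$$

Here $2|s_n|\le\nu d_n$, and (17) with $p=x^*$ shows that $\sum_{n\le N}d_n^2=o(\sum_{n\le N}\alpha_n)$. Summation gives $|z_n|\to\infty$, again a contradiction.

For the last two examples take $\Theta=0$ and $C=\Omega=Y\times\{0\}$. Then

$$S_1(z,s)=\big(z+\chi(z)(\sin s)Q_0^{-1}z,\ 0\big).$$

If $f=(f_1,U)$ with $U$ constant, then by Theorem 8(a) any strong limit $(z,0)$ satisfies

$$Q_0\big(z-f_1(z,0)\big)=U\chi(z)z.\tag{27}$$

**Example 15** (condition (K2) cannot be dropped). Let $Y=\ell^2$ and $Q_0=\operatorname{diag}(1+1/k)_{k\ge1}$. Consider the anchors $u=(a,U)$ such that $U>8$, all $a_k\ne0$, and $\sum(k+1)^2a_k^2<1$. This set is not Gaussian null. To see this, take independent centered normal coordinates, with $a_k$ of variance $2^{-k-1}(k+1)^{-2}$, and use Markov's inequality.

Start at $x_1=u$. The $k$th $Y$-coordinate of every iterate has the sign of $a_k$. Suppose that $x_n\to(z,0)$, and put $\lambda=U\chi(z)$. Then (27) reads

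$$(1+1/k-\lambda)z_k=(1+1/k)a_k.$$

The signs force $\lambda<1+1/k$ for all $k$, so $\lambda\le1$. Hence $|z_k|\le(k+1)|a_k|$ and $\|z\|<1$. But then $\lambda>2e^{-1/2}>1$. So strong convergence fails for every anchor in this set.

**Example 16** (the anchor must be constant, and limits need not be global minimizers). Let $Y=\mathbf C$, $Q_0=I$, and $0<\rho<\rho_*$. Take $f(z,s)=(a+i\rho z,U)$ with $|a|<\rho$ and $U>14$. Start at $x_1=(-1,0)$, and write $S_1x_n=(w_n,0)$.

The first coordinate $z_n$ of $x_n$ is a positive multiple of $w_n$. So $|w_n|\ge1$ implies $|z_{n+1}|\ge1-2\alpha_n$. The function $r\mapsto r(1+\chi(r)\sin s)$ is increasing for each $s$. Hence, if $\sup\alpha_n$ is small,

$$|w_{n+1}|\ge(1-2\alpha_n)\big(1+\chi(1-2\alpha_n)\sin(\alpha_nU)\big)=1+\Big(\frac U{4\sqrt e}-2\Big)\alpha_n+O(\alpha_n^2)\ge1.$$

By induction, any limit $(z,0)$ has $|z|\ge1$. But (27) gives $|a|=|1-U\chi(z)-i\rho|\,|z|\ge\rho$, a contradiction. Thus convergence can fail for an open set of translates of a contraction whose constant is arbitrarily small.

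Now take instead $Y=\mathbf R$ and $f\equiv u=(a,U)$, with $0<a<1$ and $U>14$. The same induction gives $w_n\le-1$. By analyticity, (27) has finitely many solutions, so Theorem 8(d) gives $x_n\to(z,0)$ with $z\le-1$. However,

$$D(u,(z,0))=\tfrac12(z-a)^2+U\chi(z)+\text{const},$$

and this is strictly smaller at $-z$. So for distant anchors the limit in Corollary 9 need not be a global minimizer.

We do not know whether convergence for almost every anchor holds under (K1) and (K2) alone, without the smoothness condition (K3).

## References

[1] J.-W. Peng and J.-C. Yao, "A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems," *Taiwanese Journal of Mathematics*, vol. 12, pp. 1401–1432, 2008.

[2] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, pp. 186–201, 2008.

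[3] L.-C. Ceng, C.-M. Chen, C.-F. Wen, and C.-T. Pang, "Relaxed iterative algorithms for generalized mixed equilibrium problems with constraints of variational inequalities and variational inclusions," *Abstract and Applied Analysis*, 2014.

[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[6] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[7] F. Kohsaka and W. Takahashi, "Proximal point algorithms with Bregman functions in Banach spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 505–523, 2005.

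[8] S. Suantai, Y. J. Cho, and P. Cholamjiak, "Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces," *Computers & Mathematics with Applications*, vol. 64, pp. 489–499, 2012.

[9] V. Martín-Márquez, S. Reich, and S. Sabach, "Right Bregman nonexpansive operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 5448–5465, 2012.

[10] C. Byrne and Y. Censor, "Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback–Leibler distance minimization," *Annals of Operations Research*, vol. 105, pp. 77–98, 2001.

[11] H. H. Bauschke, P. L. Combettes, and D. Noll, "Joint minimization with alternating Bregman proximity operators," *Pacific Journal of Optimization*, vol. 2, pp. 401–424, 2006.

[12] T. Modrzyk, E. Bretin, and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

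[13] H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, "Bregman distances and Chebyshev sets," *Journal of Approximation Theory*, vol. 159, pp. 3–25, 2009.

[14] A. Fujiwara and S. Amari, "Gradient systems in view of information geometry," *Physica D*, vol. 80, pp. 317–327, 1995.

[15] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

[16] S. Smale, "An infinite dimensional version of Sard's theorem," *American Journal of Mathematics*, vol. 87, pp. 861–866, 1965.

[17] R. R. Phelps, "Gaussian null sets and differentiability of Lipschitz map on Banach spaces," *Pacific Journal of Mathematics*, vol. 77, pp. 523–531, 1978.

[18] S. Takahashi, W. Takahashi, and M. Toyoda, "Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 147, pp. 27–41, 2010.

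[19] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," arXiv:1908.03878, 2019.

[20] M. M. Vainberg, *Variational Methods for the Study of Nonlinear Operators*, Holden-Day, San Francisco, 1964.

[21] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[22] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, pp. 146–158, 1975.
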